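# Low-Frequency Blindness by Random Masking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of Paul Valiant's Low Frequency Blindness Theorem and of its consequence, the Canonical Testing Theorem for symmetric, weakly continuous properties of one or two distributions. The proof adds a random number of dummy elements at each point of a fixed grid of frequencies. The dummies have the same law on the yes-instance and the no-instance, and one application of Lagrange interpolation shows that they hide the collisions among low-frequency elements. No moments are matched and no limit theorem is used. The loss in the blindness theorem falls from $2^{6\sqrt{\log n}}$ to $O(\log^6 n)$. A small change of grid lowers it to $O(\log n)$, which is optimal.

## 1 Introduction

Most lower bounds in distribution testing concern one property at a time. A notable exception is Valiant's theorem [13] that a single algorithm, the *Canonical Tester*, is nearly optimal for every symmetric property that is continuous in a weak sense. This tester estimates the frequencies of the elements it sees often, and records of the others only that they are rare. Its optimality comes down to the following question.

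> *If two distributions differ only on elements of frequency at most $1/k$, can small perturbations make them indistinguishable, up to relabeling, from nearly $k$ samples?*

**Earlier Proofs.** Valiant's Low Frequency Blindness Theorem answers yes, in two stages. His Wishful Thinking Theorem bounds the distance between collision statistics in terms of moments, using Roos's multivariate Poisson approximation theorem [9]. His Matching Moments Theorem then edits each instance until its moments reach prescribed values, by inverting a Vandermonde system and controlling the rounding errors. We know of no other proof of the general theorem, and later work such as [6] uses it as a black box.

Sharper bounds are known for particular properties. They come from central limit theorems [11], or from priors with matching moments obtained by duality with polynomial approximation [7, 14]; see [5] for a recent exposition. Those arguments design two instances to suit the property. In the blindness theorem the instances are given, so that route would still require matching their moments.

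### 1.1 Our Results

We reprove both main results of [13], its Theorems 6 and 7, with better bounds. Informally, let $\pi$ be a symmetric property that moves by at most $\epsilon$ when its argument moves by $\delta$.

**Theorem 1.** *If two instances with $\pi<a$ and $\pi>b$ differ only on frequencies at most $1/k$, then distinguishing $\pi<a+\epsilon$ from $\pi>b-\epsilon$ takes $k\delta/\mathrm{polylog}(n)$ samples.*

**Theorem 2.** *If the Canonical Tester with cutoff $c\ge144/\delta^2$ cannot distinguish $\pi<a$ from $\pi>b$ in $k$ samples, then distinguishing $\pi<a+2\epsilon$ from $\pi>b-2\epsilon$ takes $k\delta/(c\cdot\mathrm{polylog}(n))$ samples.*

The factor $c$ is missing from the printed statement of [13, Theorem 7], although the proof there incurs it. We recover the printed bound unless $\delta$ is very small, and show that for very small $\delta$ it is false (Section 7).

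The three concrete lower bounds of [13] also follow.

**Theorem 3.** *For fixed $0<\alpha<\beta<2$, distinguishing identical distributions from distributions at $L_1$ distance $>\beta$ takes $\Omega(n^{2/3})$ samples, and distinguishing distance $<\alpha$ from distance $>\beta$ takes $n/\mathrm{polylog}(n)$ samples. For $3\le\alpha<\beta\le\log n-3$, distinguishing entropy $<\alpha$ from entropy $>\beta$ takes $2^\alpha/\mathrm{polylog}(n)$ samples.*

### 1.2 Our Techniques

**Shattering.** A tester for a symmetric property sees only the *fingerprint* of its sample: how many elements appeared once, twice, and so on. Suppose that every collision among low-frequency elements is broken into singletons. What remains depends only on the total low-frequency weight, which is the same in both instances. So it suffices to add noise whose law barely changes when a few collisions are inserted or removed.

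**Masking.** Add $N$ dummy elements of some fixed frequency, with $N$ uniform in $\{0,\dots,R-1\}$. One further element of that frequency changes any acceptance probability by at most $1/R$. Do this at every point of a grid. The effect of a further element is then a power series in its frequency that is small on the grid, so by interpolation its coefficients are small. These coefficients are exactly the effects of inserting one collision.

Several ingredients are borrowed. Poissonized fingerprints are standard [2, 3, 13], and unnormalized random instances appear in [14]. Heavier elements are used to drown out lighter ones in [3, 13]. Hiding a shift in uniform noise is the "smudging" of cryptography [1], and random dummies are used to keep histograms private [4]. Bounding the derivatives of an acceptance probability is in the spirit of the polynomial method [8]. Interpolation at the squares is taken from Špalek [10], who builds on ideas of Buhrman and Szegedy. Our contribution is to show that one mask, chosen without looking at the instances, makes both stages of Valiant's proof unnecessary.

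**Roadmap.** Sections 2–4 give the definitions and two routine lemmas, which are proved in the appendix. Sections 5–7 contain the new argument in full. The remaining appendices give the $n^{2/3}$ bound, the optimal grid, and the comparison of constants with [13].

## 2 Definitions

Throughout, $n\ge2$, $\delta>0$, and logarithms are base 2. We write $|\cdot|$ for the $L_1$ norm, $U_A$ for the uniform distribution on $A$, and
$$\mathrm{TV}(X,Y)=\sup_S\,\bigl|\Pr[X\in S]-\Pr[Y\in S]\bigr|.$$
An *instance* is a pair $p=(p_1,p_2)$ of distributions on $[n]$. We put $p(i)=(p_1(i),p_2(i))$ and $|p-q|=|p_1-q_1|+|p_2-q_2|$.

**Definition 1.** A *property* is a real function $\pi$ on instances. It is *symmetric* if it is unchanged when the same permutation of $[n]$ is applied to $p_1$ and $p_2$. It is *$(\epsilon,\delta)$-weakly-continuous* if $|p-q|\le\delta$ implies $|\pi(p)-\pi(q)|\le\epsilon$.

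**Definition 2.** An *$m$-sample tester* receives $m$ independent samples from each of $p_1,p_2$. It must accept every yes-instance with probability at least $2/3$, and every no-instance with probability at most $1/3$. In *distinguishing $\pi<a$ from $\pi>b$*, the yes-instances have $\pi>b$ and the no-instances have $\pi<a$.

## 3 The Canonical Tester

We recall the tester of [13].

**Definition 3 (Canonical Tester).** Given $k$ samples from each distribution, the tester $\mathcal T^c_\epsilon$ proceeds as follows.

1. Compute the empirical instance $\hat p$. Let $H$ be the set of $i$ with $\max_j\hat p_j(i)>c/k$.
2. Let $P$ be the set of instances that equal $\hat p$ on $H$ and have all other frequencies in $[0,c/k]$.
3. Accept if $\pi\ge a+\epsilon$ throughout $P$. Reject if $\pi\le b-\epsilon$ throughout $P$. If both conditions hold, or neither does, answer arbitrarily.

(The rejection condition is printed with a strict inequality in [13], but the proof there treats the two conditions as mirror images, as we do. Under the strict reading, our proof of Theorem 6 gives the same bound with "$\pi\ge b-2\epsilon$" in place of "$\pi>b-2\epsilon$".)

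**Lemma 1.** *If $c\ge144/\delta^2$, then with probability at least $2/3$ the set $P$ contains an instance within $\delta$ of the true one.*

The proof is a second-moment estimate; see the appendix.

## 4 Step 0: The Fingerprint Lemma

A *rate* is a vector $\gamma\in\mathbb R_{\ge0}^2$, and $\mathrm{Poi}(\gamma)$ is a pair of independent Poisson variables with means $\gamma_1,\gamma_2$. Fingerprints are integer vectors indexed by the nonzero pairs $x\in\mathbb Z_{\ge0}^2$. Let $\mathbf e_x$ be the unit vector at $x$, and put $\mathbf e_{(0,0)}=0$.

**Definition 4.** The *fingerprint* of a finite list $\lambda$ of rates is
$$F(\lambda)=\sum_i\mathbf e_{X_i},\qquad X_i\sim\mathrm{Poi}(\lambda_i)\text{ independently}.$$
If the list is random, it is drawn first. We write $F(\lambda,\mu)$ for the fingerprint of two lists concatenated.

**Lemma 2 (Fingerprint).** *Suppose that a problem invariant under relabeling has an $m$-sample tester, with $m\ge1$. Let $u^+,u^-$ be random pairs of nonnegative vectors on $[n]$, each vector having sum at least 1. Suppose that normalizing the vectors always turns $u^+$ into a yes-instance and $u^-$ into a no-instance. Then*
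$$\mathrm{TV}\bigl(F(4mu^+),F(4mu^-)\bigr)>1/4.$$

This is the usual Poissonization argument; see the appendix.

## 5 Step 1: The Shattering Lemma

We first show that noise which hides one collision well enough hides all the low-frequency elements.

**Lemma 3 (Shattering).** *Let $K\ge2$, and let $Z$ be a random fingerprint such that*
$$\mathrm{TV}(Z+\mathbf e_x,Z)\le\eta K^{|x|}\qquad\text{for all }x.\tag{1}$$
*Let $\lambda^+,\lambda^-$ be lists of rates with the same sum $s\in\mathbb R^2$ and with all $|\lambda_i^\pm|\le\rho\le1/K$. Then, for $Z$ independent of $F(\lambda^\pm)$,*
$$\mathrm{TV}\bigl(F(\lambda^+)+Z,\ F(\lambda^-)+Z\bigr)\le4\eta K^2\rho|s|.$$

*Proof.* Write $\|v\|=\mathrm{TV}(Z+v,Z)$. Translation preserves TV, so $\|-v\|=\|v\|$ and $\|v+v'\|\le\|v\|+\|v'\|$. Breaking a collision of type $x$ into singletons subtracts
$$v_x=\mathbf e_x-x_1\mathbf e_{(1,0)}-x_2\mathbf e_{(0,1)}$$
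from the fingerprint. If $|x|\le1$ then $v_x=0$. Otherwise $\|v_x\|\le\eta(K^{|x|}+|x|K)\le2\eta K^{|x|}$.

Let $\lambda$ be either list, and put $F^\circ=F(\lambda)-\sum_i v_{X_i}$. Then $F^\circ$ consists of singletons only, and their numbers are $\sum_iX_i\sim\mathrm{Poi}(s)$. So $F^\circ$ has the same law for both lists. Conditioning on the $X_i$, and using that $|X_i|$ is Poisson with mean $|\lambda_i|\le1/K$, we get
$$\mathrm{TV}\bigl(F(\lambda)+Z,\ F^\circ+Z\bigr)\le\sum_i\mathbb E\|v_{X_i}\|\le2\eta\sum_i\sum_{r\ge2}\frac{(K|\lambda_i|)^r}{r!}\le2\eta K^2\sum_i|\lambda_i|^2.$$
The last sum is at most $\rho|s|$, and the triangle inequality finishes the proof. □

**The Closeness Testing Bound.** Lemmas 2 and 3 already give the $\Omega(n^{2/3})$ bound of Theorem 3, which involves no continuity. See the appendix.

## 6 Step 2: The Masking Theorem

To construct the noise we need one fact about polynomials. Fix an integer $d\ge1$, and put $K=5d^2$ and $t_j=j^2/d^2$ for $0\le j\le d$.

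**Lemma 4.** *If $Q$ has degree at most $d$ and $|Q(t_j)|\le1$ for all $j$, then $|Q^{(r)}(0)|\le K^r$ for all $r\ge0$.*

*Proof.* With $i,j$ ranging over $1,\dots,d$, Lagrange's formula reads
$$Q(y)=Q(0)\prod_i\Bigl(1-\frac y{t_i}\Bigr)+\sum_jQ(t_j)\,\omega_j\,\frac y{t_j}\prod_{i\ne j}\Bigl(1-\frac y{t_i}\Bigr),\qquad \omega_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}.$$
Factoring $i^2-j^2=(i-j)(i+j)$ gives
$$|\omega_j|=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2.$$
Let $\sigma=\sum_i1/t_i\le1.65\,d^2$. The coefficients of $Q$ are bounded in absolute value by those of $(1+2\sigma y)e^{\sigma y}$, and hence by those of $e^{3\sigma y}$. Finally, $3\sigma\le K$. □

**Theorem 4 (Masking).** *Let $D=8000d^6$ and $0<w\le2^d$. There is a random list $\mu$, always having at most $Dw$ entries and total rate $\sum_i|\mu_i|\le w$, with the following property. For any lists $\lambda^+,\lambda^-$ with the same sum $s$ and with all $|\lambda_i^\pm|\le\rho\le1/D$,*
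$$\mathrm{TV}\bigl(F(\lambda^+,\mu),F(\lambda^-,\mu)\bigr)\le D\rho|s|/w.$$

*Proof.* Let $R=\lceil w/(d+1)^2\rceil\le2^d$. For each grid point $\gamma\in\{t_0,\dots,t_d\}^2$, put $N_\gamma$ copies of $\gamma$ into $\mu$, where the $N_\gamma$ are independent and uniform in $\{0,\dots,R-1\}$. There are at most $(R-1)(d+1)^2\le w$ entries. The average of $|\gamma|$ over the grid is at most 1, so the total rate is also at most $w$.

We claim that $Z=F(\mu)$ satisfies (1) with $\eta=20/R$. If $x_1>d$ or $x_2>d$ this is trivial, since then $K^{|x|}\ge R$. For the other $x$, fix a set $S$ of fingerprints and define
$$g(x)=\Pr[Z+\mathbf e_x\in S]-\Pr[Z\in S],$$
$$G(y,z)=\sum_{x\in\mathbb Z_{\ge0}^2}g(x)\frac{y^{x_1}z^{x_2}}{x_1!\,x_2!}=e^{y+z}\,\mathbb E\,g\bigl(\mathrm{Poi}(y,z)\bigr).$$

At a grid point $\gamma$, adding an independent $\mathbf e_{\mathrm{Poi}(\gamma)}$ to $Z$ is the same as replacing $N_\gamma$ by $N_\gamma+1$. Since $\mathrm{TV}(N_\gamma+1,N_\gamma)=1/R$, we have $|G(\gamma)|\le e^2/R$.

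Let $Q$ consist of the terms of $G$ with $x_1,x_2\le d$. Since $|g|\le1$, on $[0,1]^2$ we have
$$|G-Q|\le2e\sum_{r>d}\frac1{r!}\le\frac{4e}{(d+1)!}\le\frac{4e}R.$$
Thus $|Q|\le20/R$ on the grid. Applying Lemma 4 in each variable in turn gives, for $x_1,x_2\le d$,
$$|g(x)|=\bigl|\partial_y^{x_1}\partial_z^{x_2}Q(0,0)\bigr|\le20K^{|x|}/R.$$
As $S$ was arbitrary, the claim follows. Lemma 3 now gives the theorem, since $R\ge w/(4d^2)$ and so $4\eta K^2=2000d^4/R\le D/w$. □

## 7 Step 3: The Canonical Testing Theorem

It remains to fit the mask inside the domain $[n]$. The next two theorems are the formal versions of Theorems 1 and 2.

**Theorem 5 (Low Frequency Blindness).** *Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous, and let $k>0$ be real. Suppose that $\pi(p^-)<a$ and $\pi(p^+)>b$, and that wherever $p^+(i)\ne p^-(i)$, all four frequencies $p_j^\pm(i)$ are at most $1/k$. Then no $m$-sample tester distinguishes $\pi<a+\epsilon$ from $\pi>b-\epsilon$ if*
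$$m\le\frac{k\delta}{5\cdot10^6\log^6n}.$$

*Proof.* Take $d=\lfloor\log n\rfloor$, so that $m\le k\delta/(512D)$. Suppose that a tester exists. It must separate $p^+$ from $p^-$, so $m\ge1$. Also $|p^+-p^-|>\delta$, since otherwise $p^-$ would be both a yes-instance and a no-instance. Let $L$ be the set of indices where $p^+$ and $p^-$ differ. Then
$$\delta<|p^+-p^-|\le\min\{4,\ 2|L|/k\}.$$
Put $w=m\delta$. We have $Dw\le k\delta/128\le|L|/64$. In particular $w\le2^d$, so Theorem 4 supplies a mask $\mu$.

Modify each of $p^+,p^-$ in two steps.

1. Choose $\lfloor Dw\rfloor$ disjoint pairs of indices in $L$, and move all the weight in each pair onto one of its members. This moves the instance by at most $4Dw/k\le\delta/32$.
2. Place the weights $\mu_i/(4m)$ on the vacated indices, and call the result $u^\pm$. This adds total weight at most $w/(4m)=\delta/4$.

Normalizing $u^\pm$ moves it by at most a further $\delta/4$, so the result is within $\delta$ of $p^\pm$. By continuity, $u^+$ always normalizes to a yes-instance and $u^-$ to a no-instance.

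Let $\lambda^\pm$ be $4m$ times the weights on $L$ after the first step. Since $p^+$ and $p^-$ agree outside $L$, these two lists have the same sum $s$, and $|s|\le8m$. Their entries have norm at most $\rho=16m/k\le1/D$. The indices outside $L$ add an independent fingerprint with the same law on both sides. Hence Theorem 4 gives
$$\mathrm{TV}\bigl(F(4mu^+),F(4mu^-)\bigr)\le\frac{D\cdot(16m/k)\cdot8m}{m\delta}=\frac{128Dm}{k\delta}\le\frac14,$$
contradicting Lemma 2. □

**Theorem 6 (Canonical Testing).** *Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous, and let $c\ge144/\delta^2$. If $\mathcal T^c_\epsilon$ fails to distinguish $\pi<a$ from $\pi>b$ in $k$ samples, then no $m$-sample tester distinguishes $\pi<a+2\epsilon$ from $\pi>b-2\epsilon$ with*
$$m\le\frac{k\delta}{5\cdot10^6\,c\log^6n}.$$

*Proof.* This deduction follows [13]. Suppose that the tester rejects some $p$ with $\pi(p)>b$ with probability greater than $1/3$; the other case is symmetric. By Lemma 1, there is a sample on which it rejects while $P$ contains an instance $p^+$ within $\delta$ of $p$. Then $\pi(p^+)>b-\epsilon$, so the rejection condition fails. The acceptance condition must fail too, or the tester would have accepted. So some $p^-\in P$ has $\pi(p^-)<a+\epsilon$.

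The instances $p^\pm$ agree on $H$ and have frequencies at most $c/k$ elsewhere. Apply Theorem 5 with $k/c$, $a+\epsilon$, $b-\epsilon$ in place of $k$, $a$, $b$. □

Both theorems also hold for a single distribution. For Theorem 5, use the pairs $(p^\pm,p^\pm)$ and ignore the second component. The proofs of Lemma 1 and Theorem 6 apply with one component in place of two.

**Comparison with the Original Bounds.** Theorems 6 and 7 of [13] both state the bound
$$B=\frac{k\delta}{10^5\cdot2^{6\sqrt{\log n}}},$$
the latter with $c=600\log n/\delta^2$. The appendix verifies the following.

- Theorem 5 implies the blindness theorem with bound $B$, for all parameters. It therefore gives the canonical testing theorem with bound $B/c$, which is what the proof in [13] yields.
- Theorem 6 gives the printed bound $B$ whenever $\delta\ge200(\log n)^{7/2}\,2^{-3\sqrt{\log n}}$.
- The printed bound is false for $\delta=2^{-3\sqrt{\log n}}/10$, so this threshold on $\delta$ is right up to a polylogarithmic factor.

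**The Statistical Distance Bound.** The property $|p_1-p_2|$ is $(\delta,\delta)$-weakly-continuous. Take disjoint sets $A,A'$ of size $k=\lfloor n/2\rfloor$. Apply Theorem 5 to $(U_A,U_A)$ and $(U_A,U_{A'})$, with $\epsilon=\delta=\frac12\min\{\alpha,2-\beta\}$, $a=\alpha-\epsilon$ and $b=\beta+\epsilon$. This gives the lower bound $\Omega(n/\log^6n)$.

**The Entropy Bound.** By Fano's inequality applied to an optimal coupling, the entropies of two distributions at $L_1$ distance $t$ differ by at most $1+\frac t2\log n$. So entropy is $(2,1/\log n)$-weakly-continuous. Apply Theorem 5 to $U_{[k]}$ and $U_{[n]}$, with $k=\lfloor2^{\alpha-3}\rfloor$, $a=\alpha-2$ and $b=\beta+2$. This gives $\Omega(2^\alpha/\log^7n)$. For $\beta=(1-o(1))\log n$, the range treated in [13, Lemma 9], it is $n^{\alpha/\beta-o(1)}$.

# APPENDIX

## Appendix to Section 3

*Proof of Lemma 1.* Without the requirement that each vector sum to 1, the constraints defining $P$ describe a box containing $\hat p$. Let $q$ be the point of this box nearest to $p$ in every coordinate. Then $|q_j(i)-p_j(i)|\le|\hat p_j(i)-p_j(i)|$. Moreover $q_j(i)=p_j(i)$ unless $i\in H$ or $p_j(i)>c/k$. Since $|H|\le2k/c$, there are at most $6k/c$ such coordinates $(i,j)$. By Cauchy–Schwarz,
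$$\mathbb E|q-p|^2\le\frac{6k}c\sum_{i,j}\mathrm{Var}\,\hat p_j(i)\le\frac{6k}c\cdot\frac2k=\frac{12}c.$$

If $q_j$ sums to more than 1, lower the coordinates where it exceeds $\hat p_j$ toward $\hat p_j$, until the sum is 1. If it sums to less than 1, raise coordinates in the same way. This stays in the box and moves $q_j$ by $\bigl||q_j|-1\bigr|\le|q_j-p_j|$. So $P$ has a point within $2|q-p|$ of $p$. By Markov's inequality, $\Pr[\,2|q-p|>\delta\,]\le48/(c\delta^2)\le1/3$. □

## Appendix to Section 4

*Proof of Lemma 2.* Given a fingerprint, assign its pairs of counts to distinct, uniformly random labels in $[n]$. Put each of the two resulting multisets in random order. Reject if either has fewer than $m$ members, and otherwise run the tester on the first $m$ members of each.

Fix a value $u$ of $u^\pm$, and apply this procedure to $F(4mu)$. Conditional on their lengths, the two sequences are distributed as independent samples from a random relabeling of the normalized $u$. Each length $Y$ is Poisson with mean at least $4m$, so
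$$\Pr[Y\le m-1]\le4^{m-1}\,\mathbb E\,4^{-Y}\le4^{m-1}e^{-3m}\le e^{-3}<0.05.$$
The procedure therefore accepts $F(4mu^+)$ with probability at least $0.9\cdot\frac23=0.6$, and accepts $F(4mu^-)$ with probability at most $\frac13$. The difference exceeds $\frac14$. □

## Appendix to Section 5

*Proof of the closeness bound in Theorem 3.* The instances are a randomized form of those in [3, 13]. Let $n$ be large, and suppose that there is an $m$-sample tester with $1\le m\le n^{2/3}$. Take disjoint sets $A,A'$ of size $\lfloor n/3\rfloor$, and let $\lambda^-=4m(U_A,U_A)$ and $\lambda^+=4m(U_A,U_{A'})$. Put $\theta=2/\beta-1$ and $w=\theta m/10$. Let $\mu$ have a Poisson number of entries, with mean $w$. Each entry is $(t,t)$ for an independent exponential variable $t$ of mean 1.

By Poisson thinning, the coordinates of $Z=F(\mu)$ are independent Poisson variables, with means
$$\nu_x=w\int_0^\infty\frac{e^{-3t}\,t^{|x|}}{x_1!\,x_2!}\,dt\ge w\,3^{-|x|-1}.$$
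A Poisson variable $Y$ of mean $\nu$ has $\mathrm{TV}(Y+1,Y)=\frac12\mathbb E|Y/\nu-1|\le1/(2\sqrt\nu)$. So (1) holds with $K=2$ and $\eta=w^{-1/2}$. Lemma 3, with $\rho=O(m/n)$ and $|s|=8m$, gives
$$\mathrm{TV}\bigl(F(\lambda^+,\mu),F(\lambda^-,\mu)\bigr)=O_\beta(m^{3/2}/n).$$

By Markov's inequality, with probability at least $0.95$ the list $\mu$ has at most $n/3$ entries and satisfies $\sum t/(4m)<\theta$. On this event the weights $\mu_i/(4m)$ fit outside $A\cup A'$. After normalizing, one instance has distance 0 and the other has distance greater than $2/(1+\theta)=\beta$. Conditioning on the event changes each fingerprint law by at most $0.05$, so by Lemma 2 the displayed distance exceeds $0.15$. Hence $m=\Omega_\beta(n^{2/3})$. □

## Appendix to Section 6

**The Optimal Grid.** We show that Theorem 4 holds with $D=O(d)$. The proofs in Section 7 then give Theorems 5 and 6 with $O(\log n)$ in place of $5\cdot10^6\log^6n$. In particular they recover the $\Omega(n/\log n)$ bound for statistical distance [11, 12]. That distance can be estimated to any fixed additive error from $O(n/\log n)$ samples [12], so the order $\log n$ in Theorem 5 cannot be lowered.

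We may assume $d\ge2$. Špalek [10] adds the node 2 to the squares to make the interpolation weights decay, and we add both 2 and 3. Put
$$T=\{0,2,3\}\cup\{1,4,\dots,d^2\},\qquad h(t)=(1+t)^2,\qquad W(t)=h(t)\,e^{t/(12d)}.$$

**Lemma 5.** *There is an absolute constant $C\ge1$ such that every polynomial $Q$ of degree at most $d$ with $|Q|\le W$ on $T$ satisfies $|Q^{(r)}(0)|\le C^r$ for all $r\ge0$.*

*Proof.* Use Lagrange's formula on $T$ as in Lemma 4, with weights $\omega_t=\prod_{t'\in T\setminus\{0,t\}}t'/(t'-t)$. For $t=j^2$,
$$|\omega_t|=\frac{12}{(t-2)(t-3)}\prod_{i=1}^j\Bigl(1-\frac j{d+i}\Bigr)\le\frac{12\,e^{-t/(2d)}}{(t-2)(t-3)}.$$
For $t=2,3$ the weight is bounded, because $\prod_{j\ge1}j^2/|j^2-t|$ converges. Thus $W(t)|\omega_t|\le C_0$ for an absolute constant $C_0$. Since $W(0)=1$ and $\sum_{t\ne0}1/t<3$, the coefficients of $Q$ are bounded in absolute value by those of $(1+3C_0y)e^{3y}$. Take $C=3C_0+3$. □

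Now let $R=dw\le4^d$. For each $t,t'\in T$, give $\mu$ an independent number of entries of rate $(y,z)=(t,t')/(12d)$, uniform in
$$\bigl\{0,\dots,\lceil R/(h(t)h(t'))\rceil-1\bigr\}.$$
Since $\sum_T1/h(t)<2$ and $\sum_Tt/h(t)<3$, there are at most $4dw$ entries, with total rate at most $w$.

Define $g,G,Q$ as in Theorem 4. At each grid point the same shift argument gives $|G(y,z)|\le W(t)W(t')/R$. Since $y\le d/12$,
$$\sum_{r>d}\frac{y^r}{r!}\le\sum_{r>d}(e/12)^r\le\frac1{3R},$$
and likewise for $z$. So $|G-Q|\le(e^y+e^z)/(3R)$ there, and $|Q(y,z)|\le2W(t)W(t')/R$.

Applying Lemma 5 in each rescaled variable gives (1) with $\eta=2/R$ and $K=12Cd$. As before, (1) is trivial when $x_1>d$ or $x_2>d$. Lemma 3 then gives Theorem 4 with $D=1152\,C^2d$. □

## Appendix to Section 7

Write $\ell=\sqrt{\log n}$.

**Recovering the Original Bounds.** If $\ell\ge7$ then $2^\ell\ge2\ell^2$. So $10^5\cdot2^{6\ell}\ge5\cdot10^6\log^6n$, and the bound of Theorem 5 is at least $B$.

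Suppose that $\ell<7$. If $k\delta\ge2n$, then $|p^+-p^-|\le\delta$ and no tester exists at all. Otherwise $B<2^{1+\ell^2-6\ell}/10^5<1$, which allows no samples. This proves the first comparison.

For the second, substitute $c=600\log n/\delta^2$ in Theorem 6. The resulting bound $k\delta^3/(3\cdot10^9\log^7n)$ is at least $B$ in the stated range.

**Why the Factor $c$ Cannot Always Be Dropped.** Let $\ell>20$ be an integer, and put
$$m=2^{3\ell},\qquad\delta=\frac1{10m},\qquad\epsilon=\frac1{20},\qquad a=\frac15,\qquad b=\frac45.$$
Let $\pi(p)$ be the probability that $m$ samples from $p_1$ are distinct. This property is symmetric. It is $(\epsilon,\delta)$-weakly-continuous because $|\pi(p)-\pi(q)|\le m|p-q|/2$. Accepting exactly when the samples from $p_1$ are distinct distinguishes $\pi<a+2\epsilon=0.3$ from $\pi>b-2\epsilon=0.7$ in $m$ samples.

Let $N=m^2/4$, $c=600\log n/\delta^2$ and $k=cN/6=2500\,\ell^2m^4$. The instance $(U_{[N]},U_{[N]})$ has $\pi\le e^{-m(m-1)/(2N)}<a$. The instance $(U_{[n]},U_{[n]})$ has $\pi\ge1-m^2/(2n)>b$.

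In $k$ samples from either instance, every count has mean at most $c/6$. By the Chernoff bound, with probability at least $1-2n2^{-c}$ no count exceeds $c$. Then $P$ contains both instances, and neither condition of Definition 3 holds. So the Canonical Tester fails, whichever default answer is fixed. Yet $B=\ell^2m/400>m$, so the printed bound would rule out the $m$-sample tester just described. □
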